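# Combining Predictions of Insurance Claims for All Smooth Portfolios at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper strengthens the risk bound of Ye et al. (2022) for combining $K$ predictions of claim costs from $n$ observations. We construct one prediction that matches the best candidate on every smoothly reweighted portfolio and under every smooth Bregman loss, even though the best candidate changes with both. There are three findings. First, the original bound holds with leading constant one and no larger remainder, with a variance bound in place of the Tweedie model. Second, if the reweighting has Hölder smoothness $s>d/3$ in $d$ rating factors, all these inequalities hold simultaneously with the remainder $\log K/n$ that is optimal for a single risk. Third, the threshold $d/3$ is exact: below it, the minimax remainder is $\log K/n+n^{-2s/(d-s)}$, even for Tweedie data. No smoothness of the mean function or of the candidates is required.

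## 1. Introduction

A premium formula is fitted on past policies and then applied to a different mix of drivers and vehicles. The model that was best for the old mix need not be best for the new one. The ranking can also change when squared error is replaced by a deviance (Denuit et al. 2021). A combined prediction should therefore remain competitive when the portfolio or the accuracy measure changes.

Ye et al. (2022) proposed ARM-Tweedie, which adapts the adaptive regression by mixing (ARM) of Yang (2001) to claim costs. They assume a Tweedie response with power $1<p<2$ and known dispersion at most $\overline\sigma^2$. The mean $f$ and the candidates $\hat f^k$ lie between $B_1>0$ and $B_2$. With $2n$ observations split equally, their Theorem 1 states that the combined estimator $\hat\delta$ satisfies

$$
E\|f-\hat\delta\|^2\le 4(B_2^2+\overline\sigma^2B_2^p)\min_{k\le K}\Big\{\frac{\log K}{n}+C_1E\|f-\hat f^k\|^2\Big\}. \tag{1}
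$$

The norm is that of $L^2(P)$, where $P$ is the covariate distribution of the sample.

For one fixed risk, bounds of this kind are well understood. Tsybakov (2003) identified $\log K/n$ as the optimal remainder. Juditsky et al. (2008) and Audibert (2009) proved inequalities in expectation with leading constant one. Audibert (2007), Lecué and Rigollet (2014), and Wintenberger (2017) obtained them with high probability, and Mendelson (2019) treated heavy tails. Høgsgaard et al. (2026) showed that plain exponential weights are optimal in expectation for bounded responses.

Other authors have asked one prediction to serve many risks. Rothblum and Yona (2021) and Tosh and Hsu (2022) considered many subpopulations. Kim et al. (2022) and Agarwal and Zhang (2022) considered classes of distribution shifts. Gopalan et al. (2022) introduced omniprediction, which concerns many losses. Gibbs and Tibshirani (2026) and Noarov and Roth (2026) gave deterministic predictors for broad loss classes, with errors of order $n^{-1/2}$ up to logarithms. Liu et al. (2026) obtained faster online rates for all mixable proper losses.

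The closest fast-rate result that covers both portfolios and losses is due to Chernov and Vovk (2009), who extended the specialist experts of Freund et al. (1997). For binary outcomes, it gives average online regret of order $\log(KM)/n$ for $M$ weighted mixable proper losses. Applied to a uniform net of a Hölder ball of weights, it yields $\log K/n+n^{-s/(s+d)}$. This never reaches the single-risk rate. We know of no earlier work that determines the optimal rate for such a ball.

We make three contributions. First, we give a method, ARM-C, that satisfies (1) with leading constant one. Inequalities of this type are known, and this step shows that the extension costs nothing in (1). Second, we prove that the same prediction satisfies sharp oracle inequalities for all smooth portfolios and losses at once. Third, we prove matching lower bounds for every $s\ne d/3$. The threshold $d/3$ lies below the value $d/2$ above which Hölder balls are Donsker classes.

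These results address three questions. Is a weighted average of the candidates enough? When does protection against a change of portfolio leave the rate unchanged? What does it cost otherwise?

Section 2 describes the data and the accuracy measures. Section 3 presents the method and the theorems, and Section 4 discusses them. The proofs are in Appendices A and B.

## 2. General Methodology

### 2.1. Data and Candidate Predictions

Let $Y$ be the claim cost, let $X$ have unknown distribution $P$, and put $f(x)=E(Y\mid X=x)$. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of $L^2(P)$.

The candidates $g_k=\hat f^k$, $k=1,\dots,K$, with $K\ge2$, are fitted on a sample $\mathbf S_1$. They are combined on an independent sample $\mathbf S_2$ of $n$ i.i.d. copies of $(X,Y)$. All statements are conditional on $\mathbf S_1$ and can be averaged over it.

We rescale costs by $y\mapsto(y-B_1)/(B_2-B_1)$, so that means and predictions lie in $[0,1]$. The response itself may be unbounded. A known measurable map $z=z(x)\in[0,1]^d$, $d\ge1$, records the rating factors along which the portfolio may change.

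### 2.2. Measures of Prediction Accuracy

For positive functions $w$ on $[0,1]^d$ and $v$ on $[0,1]$, define

$$
R_{w,v}(g)=\int w(z(x))\Big\{2\int_{g(x)}^{f(x)}(f(x)-t)\,v(t)\,dt\Big\}P(dx).
$$

The weight $w$ describes the portfolio. The expression in braces is a Bregman divergence, equal to $(f-g)^2$ when $v=1$. Thus $R_{1,1}(g)=\|f-g\|^2$ is the risk in (1). If $B_1>0$, the choice $v(t)=\{B_1+(B_2-B_1)t\}^{-p'}$ gives a multiple of the Tweedie deviance of power $p'$.

Fix $s>0$ and $L\ge2$, and let $\underline s=\lceil s\rceil-1$. A pair $(w,v)$ is *admissible* if the following hold.

- Both functions take values in $[1/L,L]$, and $v$ is $L$-Lipschitz.
- The partial derivatives of $w$ up to order $\underline s$ are bounded by $L$, and those of order $\underline s$ are $(s-\underline s)$-Hölder with constant $L$.

Our criterion is the largest excess risk over admissible pairs:

$$
\mathcal E_{s,L}(g)=\sup_{w,v}\Big\{R_{w,v}(g)-\min_kR_{w,v}(g_k)\Big\}_+ .
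$$

A bound on $\mathcal E_{s,L}$ is an oracle inequality with leading constant one for every pair, including pairs chosen after seeing the data. Normalizing $w\,dP$ to a probability measure changes the criterion by at most a factor $L$.

## 3. Model Combination

### 3.1. Some Existing Methods

ARM-Tweedie, exponential weights, and $Q$-aggregation return $\sum_k\theta_kg_k$ with coefficients that do not depend on $x$. No such method can make $\mathcal E_{s,L}$ tend to zero in general.

To see this, let $z=X$ be uniform on $\{0,1\}$, with $f(0)=1/4$ and $f(1)=3/4$. Take $g_\pm=1/2\pm1/8$ and $w_\pm(z)=1\pm(z-1/2)$. Then $R_{w_\pm,1}(g_\pm)=3/64$. Every combination of $g_+$ and $g_-$ is constant, so the average of its two risks is at least $4/64$. Hence $\mathcal E_{s,L}\ge1/64$ for every sample size.

### 3.2. ARM with Corrections (ARM-C)

The method first mixes the candidates. It then searches for corrections that lower the ordinary squared risk, using the following features.

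Let $\mathcal T_0$ contain only the function $t\mapsto t$. For $\ell'\ge1$, let $\mathcal T_{\ell'}$ consist of the tent functions $t\mapsto\operatorname{dist}(t,\mathbb R\setminus I')$, where $I'$ ranges over the dyadic subintervals of $[0,1]$ of length $2^{1-\ell'}$.

An *index* is a tuple $\lambda=(k,\alpha,\ell,\ell',j)$ with $k\le K$, $\alpha\in\mathbb N_0^d$, and $\ell,\ell',j\in\mathbb N_0$. Put $|\lambda|=|\alpha|+\ell+\ell'+j$ and $\kappa=2^{-j}$. Partition $[0,1]^d$ into dyadic cubes $I$ of side $2^{-\ell}$, with lower corners $z_I$. For a prediction $q$ with values in $[0,1]$, the family $\Xi_\lambda(q)$ has one feature for each cube $I$ and each $T\in\mathcal T_{\ell'}$:

$$
\xi=\mathbf 1\{z\in I\}\,\{2^\ell(z-z_I)\}^\alpha\,\{T(g_k)-T(q)\}\,\mathbf 1\{|g_k-q|\le\kappa\}.
$$

Given a block of $2M$ observations, define

$$
\hat\nu_\xi=\frac{V\kappa^2}{M}+\frac1M\sum_{\text{first half}}\xi(X)^2,\qquad
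\hat\beta_\xi=\frac1M\sum_{\text{second half}}\xi(X)\{Y-q(X)\},\qquad
H=\sum_{\xi\in\Xi_\lambda(q)}\frac{\hat\beta_\xi}{\hat\nu_\xi}\,\xi. \tag{2}
$$

The inputs of the algorithm are $V\ge1$, an integer $J\ge17$, and a target accuracy $\Delta>0$. Write $\varepsilon=V/n$ and $\varepsilon_r=800r^2\varepsilon$. Let $[\,\cdot\,]_a^b$ denote truncation to $[a,b]$.

**Algorithm 1 (ARM-C).**

*Mixing.* Put $n_0=\lceil19n/20\rceil$, $\eta=8/(15V)$, and $W_{k,0}=1$. For $i=1,\dots,n_0$, compute

$$
\mu_i=\frac{\sum_kW_{k,i-1}g_k}{\sum_kW_{k,i-1}},\qquad b_{k,i}=\eta(g_k-\mu_i)(X_i),\qquad U_{k,i}=b_{k,i}\{Y_i-\mu_i(X_i)\},
$$

$$
W_{k,i}=W_{k,i-1}\big(1+U_{k,i}+U_{k,i}^2/3\big)\exp\big(-3Vb_{k,i}^2/4\big).
$$

Set $q_1=n_0^{-1}\sum_i\mu_i$.

*Correction.* For $r=1,2,\dots$, do the following.

1. Put $M_r=\lfloor n/(100Jr^3)\rfloor$. If $M_r=0$, return $\hat f=q_r$.
2. From the unused observations, take $rJ$ blocks of size $2M_r$ and a validation set of size $N_r=rJM_r$.
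3. For each block, index $\lambda$, and integer $i\ge0$, form the proposal $q'=[q_r+2^{-i}H]_0^1$. Here $H$ is given by (2) with $q=q_r$ and $M=M_r$.
4. Give each proposal the score
$$
\hat G(q')=\frac{4V}{N_r}\sum_{\text{validation}}\Big[\frac{(q'-q_r)(X)\{Y-q'(X)\}}{2V}\Big]_{-1}^{1}.
$$
It *passes* if
$$
\hat G(q')\ge r^3\Delta+\varepsilon_r(\log K+d+3rJ+|\lambda|+i). \tag{3}
$$
5. If no proposal passes, return $\hat f=q_r$. Otherwise, let $q_{r+1}$ be the first passing proposal in a fixed enumeration.

**Remark 1.** The rounds use at most $\sum_r3n/(100r^2)<n/20$ observations, so the sample suffices. Since $\hat G\le4V$, only proposals with $|\lambda|+i\le n$ can pass. Each $H$ has at most $2M_r$ nonzero terms. For fixed $d$, the number of arithmetic operations is therefore polynomial in $n$ and $K$. No randomization is used.

**Remark 2.** The mixing step follows Yang (2001) and Wintenberger (2017), and uses an inequality of Delyon (2009). The truncated score follows Catoni (2012). Repeatedly removing residual correlations comes from Hébert-Johnson et al. (2018), and Gopalan et al. (2023) used such correlations to compare losses. Normalizing by observed cell masses resembles the closeness test of Chan et al. (2014).

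The additional idea here is to raise the threshold (3) while shrinking the samples. If the algorithm stops in round $r$, the errors it may have missed are of order $r^3\Delta$. By then it has gained about $r^4\Delta$ in squared risk, and this gain pays for those errors under every admissible risk.

**Assumption 1.**

1. The functions $f,g_1,\dots,g_K$ take values in $[0,1]$.
2. $\operatorname{Var}(Y\mid X)\le V-1$ almost surely.

Define

$$
\psi_s(t)=\begin{cases}t^{2s/(d-s)},&s<d/3,\\ t\log^2(e+1/t),&s=d/3,\\ 0,&s>d/3.\end{cases}
$$

**Theorem 1.** *Under Assumption 1, the output $\hat f$ of Algorithm 1 has the following properties.*

*(a) For every $\Delta>0$,*

$$
E\|f-\hat f\|^2\le\min_k\|f-g_k\|^2+\frac{4V\log K}{n}.
$$

*(b) Let $s>0$ and $L\ge2$, and suppose that*

$$
\Delta\ge\frac{V(\log K+J)}{n}+\psi_s\Big(\frac{VJ}{n}\Big). \tag{4}
$$

*There is a constant $C=C(d,s,L)$ such that*

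$$
E\,\mathcal E_{s,L}(\hat f)\le C\Delta,\qquad
\Pr\{\mathcal E_{s,L}(\hat f)>Cu^{16}\Delta\}\le6(eu)^{-J}\quad\text{for all }u\ge1.
$$

In the setting of (1), take $V=1+\overline\sigma^2B_2^p/(B_2-B_1)^2$. In the original units, part (a) gives

$$
E\|f-\hat f\|^2\le\min_kE\|f-\hat f^k\|^2+4\{(B_2-B_1)^2+\overline\sigma^2B_2^p\}\frac{\log K}{n},
$$

and $B_1=0$ is allowed. With $J=17$ and equality in (4), part (b) gives

$$
E\,\mathcal E_{s,L}(\hat f)\le C\Big\{\frac{V\log K}{n}+\psi_s\Big(\frac Vn\Big)\Big\}. \tag{5}
$$

For $s>d/3$ and $0<\delta<1$, take $J=\max\{17,\lceil\log(6/\delta)\rceil\}$ and equality in (4). Then, with probability at least $1-\delta$,

$$
R_{w,v}(\hat f)\le\min_kR_{w,v}(g_k)+\frac{CV\log(K/\delta)}{n}\quad\text{for all admissible }(w,v). \tag{6}
$$

In this case the algorithm depends on neither $s$ nor $L$.

### 3.3. Optimality of the Rates

**Theorem 2.** *Fix $1<p<2$, a dispersion $\sigma_0^2>0$, bounds $0\le B_1<B_2$, and $d,s,L$. Consider the rescaled Tweedie models with $X\in[0,1]^d$, $z(x)=x$, and mean and candidates in $[1/4,3/4]$. There is $c>0$ such that the following hold for all $n\ge1$, all $K\ge2$, and every combination rule $\tilde f$, randomized or not.*

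*(a) For some model, some candidates, and one admissible pair $(w,1)$,*

$$
E\,R_{w,1}(\tilde f)-\min_kR_{w,1}(g_k)\ge c\min\Big\{1,\ \frac{\log K}{n}+r_n\Big\},
$$

*where $r_n=n^{-2s/(d-s)}$ if $s<d/3$ and $r_n=0$ otherwise.*

*(b) For each $0<\delta\le1/8$, there are a model and candidates for which, with probability at least $\delta$,*

$$
\|f-\tilde f\|^2-\min_k\|f-g_k\|^2\ge c\min\{1,\log(K/\delta)/n\}.
$$

Since $\mathcal E_{s,L}(\hat f)\le L^2$, the order of (5), capped at one, is minimax for every $s\ne d/3$. The order of (6) is also optimal in $\delta$.

## 4. Conclusions and Discussion

We return to the three questions of the introduction.

**Is a weighted average enough?** No. Section 3.1 gives an example in which every weighted average has excess risk bounded away from zero. Corrections that depend on the policy are necessary.

**When is the rate unchanged?** It is unchanged when $s>d/3$. One prediction then has the optimal single-risk remainder for all admissible portfolios and losses, both in expectation and in deviation.

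**What is the cost otherwise?** For $s<d/3$, the additional cost is exactly of order $n^{-2s/(d-s)}$. It already appears with two constant candidates and squared error.

Some points remain open. At $s=d/3$, the upper and lower bounds differ by a factor of at most $\log^2n$. For $s\le d/3$, the input $\Delta$ depends on $s$, and we do not claim that the dependence on the confidence level is optimal. The method also needs bounds on the mean and variance, and its numerical constants have not been tuned for practice.

## Appendix A. Proof of Theorem 1

Write $\tau=J\varepsilon$ and $\Phi(q)=\|f-q\|^2-\min_k\|f-g_k\|^2$. Assumption 1 gives $E[\{Y-q(X)\}^2\mid X]\le V$ for every $[0,1]$-valued $q$.

### A.1. The Mixing Step

**Lemma A1.** *We have $E\Phi(q_1)\le\frac{75}{19}\varepsilon\log K$. For $x>0$, with probability at least $1-2e^{-x}$,*

$$
\Phi(q_1)\le4\varepsilon(\log K+541x).
$$

*Proof.* Let $F_{k,i}=W_{k,i}/W_{k,i-1}$, which is positive. Given the past and $X_i$, the mean of $U_{k,i}$ is $\bar U_{k,i}=b_{k,i}(f-\mu_i)(X_i)\ge-8/15$. The conditional mean of $F_{k,i}$ is therefore at most

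$$
(1+\bar U_{k,i}+Vb_{k,i}^2/3)e^{-3Vb_{k,i}^2/4}
\le(1+\bar U_{k,i})(1+5Vb_{k,i}^2/7)e^{-3Vb_{k,i}^2/4}\le1+\bar U_{k,i}.
$$

The definition of $\mu_i$ gives $\sum_kW_{k,i-1}\bar U_{k,i}=0$. Hence $\sum_kW_{k,i}$ is a supermartingale, and $EW_{k,n_0}\le K$.

Fix $k$ minimizing $\|f-g_k\|$, and let $E_{i-1}$ denote expectation given the past. We have $\log(1+t+t^2/3)\ge t-t^2/6$, because the difference vanishes at zero and has derivative $t^3/(9+9t+3t^2)$. Thus

$$
E_{i-1}\log F_{k,i}\ge\eta\langle f-\mu_i,g_k-\mu_i\rangle-\tfrac{11}{12}V\eta^2\|g_k-\mu_i\|^2
=\tfrac\eta2\Phi(\mu_i)+\tfrac\eta{90}\|g_k-\mu_i\|^2. \tag{A1}
$$

Sum over $i$, and use $E\log W_{k,n_0}\le\log K$ and the convexity of $\Phi$. Since $2/(\eta n_0)\le75\varepsilon/19$, the first claim follows.

Next, $1+t+t^2/3\ge1/4$ and $|\log(1+t+t^2/3)|\le2|t|$. These give $\log F_{k,i}\ge-2$ and $|\log F_{k,i}|\le2|U_{k,i}|+|b_{k,i}|$. It follows that

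$$
E_{i-1}(\log F_{k,i})^2\le6\eta\|g_k-\mu_i\|^2.
$$

Using (A1) and $e^t\le1+t+t^2$ for $t\le1$, we obtain

$$
E_{i-1}F_{k,i}^{-1/540}\le\exp\{-\eta\Phi(\mu_i)/1080\}.
$$

Two applications of Markov's inequality show that, with probability at least $1-2e^{-x}$,

$$
\frac\eta2\sum_i\Phi(\mu_i)\le\log W_{k,n_0}+540x\le\log K+541x.
$$

Convexity gives the second claim. ∎

### A.2. One Correction Round

In this subsection, condition on all observations used before round $r$. Suppose that the round is reached and that $M=M_r\ge1$. Write $q=q_r$. Since $M\ge n/(200Jr^3)$,

$$
V/M\le200r^3\tau,\qquad 4V/N_r\le\varepsilon_r. \tag{A2}
$$

Let $G(q')=\|f-q\|^2-\|f-q'\|^2$ be the true gain of a proposal.

**Lemma A2.** *Given the blocks, for each proposal and each $x\ge0$, each of the events*

$$
\hat G(q')>G(q')+\varepsilon_rx,\qquad \hat G(q')<G(q')-2\|q'-q\|^2-\varepsilon_rx
$$

*has probability at most $e^{-x}$. Moreover,*

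$$
\Pr\{\text{some passing proposal has }G(q')<r^3\Delta-\varepsilon_rx\}\le e^{-2rJ-x}. \tag{A3}
$$

*Proof.* Let $U=(q'-q)(X)\{Y-q'(X)\}$. Then $2EU=G(q')-\|q'-q\|^2$ and $EU^2\le V\|q'-q\|^2$. The inequality $\exp(\pm[t]_{-1}^1)\le1\pm t+t^2$ gives

$$
E\exp\Big(\pm\Big[\frac U{2V}\Big]_{-1}^1\Big)\le\exp\Big\{\frac{\pm(G(q')-\|q'-q\|^2)+\|q'-q\|^2}{4V}\Big\}.
$$

Chernoff's bound and (A2) prove the first assertion. By (3) and a union bound, the probability in (A3) is at most

$$
KrJ\,(1-e^{-1})^{-(d+4)}e^{-\log K-d-3rJ-x}\le rJ\,e^{2-3rJ-x}\le e^{-2rJ-x}.\qquad∎
$$

Fix an index $\lambda$ and put $h_k=\|g_k-q\|$. The family $\Xi_\lambda(q)$ has at most $m=2^{\ell d+\ell'}$ members, and at most two are nonzero at any point. The derivatives of the functions in $\mathcal T_{\ell'}$ are bounded by one and have disjoint supports, up to endpoints. Hence $\sum_\xi|\xi|\le\min\{|g_k-q|,\kappa\}$. In particular, for any real coefficients $c_\xi$,

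$$
|\xi|\le\kappa,\qquad\sum_\xi\|\xi\|^2\le h_k^2,\qquad\Big\|\sum_\xi c_\xi\xi\Big\|^2\le2\sum_\xi c_\xi^2\|\xi\|^2. \tag{A4}
$$

Define

$$
\beta_\xi=\langle f-q,\xi\rangle,\qquad\nu_\xi=\|\xi\|^2+\frac{V\kappa^2}{M},\qquad
Q_\lambda=\sum_\xi\frac{\beta_\xi^2}{\nu_\xi},\qquad A_\lambda=\frac VM\sum_\xi\frac{\|\xi\|^2}{\nu_\xi}.
$$

Then

$$
A_\lambda\le\min\{mV/M,\ h_k^2/\kappa^2\}. \tag{A5}
$$

We omit the subscript $\lambda$ when it is fixed.

**Lemma A3.** *For one block and any $y\ge1$, with probability at least $1-3/y$,*

$$
\langle f-q,H\rangle\ge Q/y-\sqrt{12yQV/M},\qquad\|H\|^2\le12y(Q+A). \tag{A6}
$$

*Proof.* Write $M\hat\nu_\xi/(V\kappa^2)=1+S$, where $S$ is a sum of independent $[0,1]$-valued variables. Let $N$ be Poisson with mean $\mu=ES$. For $t\ge0$, convexity gives $Ee^{-tS}\le\exp\{-\mu(1-e^{-t})\}=Ee^{-tN}$. Integrating against $te^{-t}\,dt$ yields

$$
E(1+S)^{-2}\le E(1+N)^{-2}\le\min\{1,2/\mu^2\}\le6/(1+\mu)^2.
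$$

Thus $E\hat\nu_\xi^{-2}\le6\nu_\xi^{-2}$.

Decompose $\langle f-q,H\rangle=\hat Q+Z$, where $\hat Q=\sum\beta_\xi^2/\hat\nu_\xi$ and $Z=\sum(\hat\beta_\xi-\beta_\xi)\beta_\xi/\hat\nu_\xi$. By Cauchy–Schwarz,

$$
Q^2\le\hat Q\sum_\xi\beta_\xi^2\hat\nu_\xi/\nu_\xi^2.
$$

The last sum has mean $Q$, so $\Pr(\hat Q<Q/y)\le1/y$. The two halves of the block are independent. Hence (A4) gives

$$
EZ^2\le\frac{2V}M\sum_\xi\beta_\xi^2\|\xi\|^2E\hat\nu_\xi^{-2}\le\frac{12VQ}M,
$$

$$
E\|H\|^2\le2\sum_\xi\Big(\beta_\xi^2+\frac VM\|\xi\|^2\Big)\|\xi\|^2E\hat\nu_\xi^{-2}\le12(Q+A).
$$

Apply Markov's inequality to $Z^2$ and $\|H\|^2$. ∎

**Lemma A4.** *Assume (4) and let $u\ge1$. For a sufficiently large $C_0=C_0(d)\ge200$, put*

$$
\rho=C_0u^4r^3,\qquad\theta_\lambda=\rho(\Delta+|\lambda|\varepsilon).
$$

*If the condition*

$$
Q_\lambda\le\theta_\lambda+h_k\sqrt{\theta_\lambda}/\kappa\quad\text{for every index }\lambda \tag{A7}
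$$

*fails, then some proposal passes with probability at least $1-2e^{-rJ}u^{-J}$.*

*Proof.* Fix the first index that violates (A7). It depends only on earlier observations. Take $y=3eu$. With probability at least $1-(eu)^{-rJ}$, some block satisfies (A6). Fix the first such block.

By (A2) and $\tau\le\Delta$, we have $Q\ge\theta\ge48y^3V/M$ when $C_0$ is large. Hence $\langle f-q,H\rangle\ge Q/(2y)$. Choose

$$
\gamma=2^{-i}\in(\gamma_*/2,\gamma_*],\qquad\gamma_*=\frac{Q}{72y^2(Q+A)}.
$$

By (A5), $A\le mQ$. Therefore $i\le\log_2(288y^2)+d|\lambda|$.

Let $q'=[q+\gamma H]_0^1$. Truncation does not increase the distance to $f$ or to $q$, so

$$
G(q')-2\|q'-q\|^2\ge2\gamma\langle f-q,H\rangle-3\gamma^2\|H\|^2
\ge\frac{\gamma Q}{2y}\ge\frac{Q^2}{288y^3(Q+A)}\ge\frac{\theta}{576y^3}.
$$

The last step uses $Q\ge\theta$ and $Q^2\ge A\theta$. Both follow from (A5) and the failure of (A7).

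Apply Lemma A2 with $x=rJ+J\log u$. Except with probability $e^{-rJ}u^{-J}$, the proposal passes provided that

$$
\frac{\theta}{576y^3}\ge r^3\Delta+\varepsilon_r(\log K+d+4rJ+J\log u+|\lambda|+i).
$$

By (4), the right side is at most $C(d)ur^3(\Delta+|\lambda|\varepsilon)$. The inequality therefore holds for large $C_0$. ∎

### A.3. From the Features to All Risks

From now on, $C$ denotes constants that depend only on $d,s,L$. The next lemma is deterministic, and it is where the threshold $d/3$ appears.

**Lemma A5.** *Suppose that $M_r\ge1$, $\Delta\le1$, and (4) and (A7) hold. For every $k$ and every admissible $(w,v)$,*

$$
R_{w,v}(q)-R_{w,v}(g_k)\le\frac{\Phi(q)}{2L^2}+C\rho\Delta. \tag{A8}
$$

*Proof.* Write $g=g_k$, $h=h_k$, and $D=\sqrt{\rho\Delta}$. We first prove that

$$
\Gamma_{w,v}:=\int w(z)(f-q)\Big(\int_q^gv(t)\,dt\Big)dP
\quad\text{satisfies}\quad|\Gamma_{w,v}|\le\frac{h^2}{8L^2}+CD^2. \tag{A9}
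$$

*Expansion of $v$.* The derivatives of the functions in $\bigcup_{\ell'}\mathcal T_{\ell'}$ form the Haar system. Integrating the Haar expansion of the Lipschitz function $v$ gives the uniformly convergent series

$$
\int_q^gv(t)\,dt=\sum_{\ell'\ge0}\sum_{T\in\mathcal T_{\ell'}}c_T\{T(g)-T(q)\},\qquad|c_T|\le L2^{-\ell'}.
$$

*Expansion of $w$.* On each cube $I$ of side $2^{-\ell}$, let $w_\ell$ be the Taylor polynomial of $w$ of degree $\underline s$ at $z_I$. Set $w_{-1}=0$. Taylor's theorem gives $|w-w_\ell|\le C2^{-\ell s}$. Thus $w_\ell-w_{\ell-1}$ is a polynomial on $I$, bounded there by $C2^{-\ell s}$. By equivalence of norms on polynomials of degree at most $\underline s$, its coefficients in the basis $\{2^\ell(z-z_I)\}^\alpha$ are bounded by $C2^{-\ell s}$.

Let $\ell_*$ be the least nonnegative integer with $2^{-2s\ell_*}\le\Delta$. Replacing $w$ by $\sum_{\ell\le\ell_*}(w_\ell-w_{\ell-1})$ changes $\Gamma_{w,v}$ by at most $C\sqrt\Delta\,h\le CDh$.

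*Truncation.* At level $\ell$, use $j=\max\{0,\lfloor\ell s\rfloor-j_0\}$ and $\kappa_\ell=2^{-j}$, where the integer $j_0\ge0$ is chosen below. Then

$$
2^{-\ell s}\le\kappa_\ell\le2^{j_0+1}2^{-\ell s}.
$$

If $|g-q|>\kappa_\ell$ at a point, then $j>0$, and hence $2^{-\ell s}\le2^{-j_0}|g-q|$ there. Summing a geometric series gives

$$
\sum_\ell2^{-\ell s}|g-q|\,\mathbf 1\{|g-q|>\kappa_\ell\}\le C2^{-j_0}(g-q)^2,
$$

with $C$ independent of $j_0$. We can therefore fix $j_0=j_0(d,s,L)$ so that inserting $\mathbf 1\{|g-q|\le\kappa_\ell\}$ at every level changes $\Gamma_{w,v}$ by at most $h^2/(16L^2)$. Consequently,

$$
|\Gamma_{w,v}|\le CDh+\frac{h^2}{16L^2}+C\sum_{\ell\le\ell_*}\sum_{|\alpha|\le\underline s}\sum_{\ell'\ge0}2^{-\ell s-\ell'}\sum_{\xi\in\Xi_\lambda(q)}|\beta_\xi|, \tag{A10}
$$

where $\lambda=(k,\alpha,\ell,\ell',j)$.

*Summation.* Put $a_\ell=1+\ell\varepsilon/\Delta$. The indices in (A10) satisfy $\theta_\lambda\le Ca_\ell(1+\ell')D^2$. Thus (A7) gives

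$$
Q_\lambda\le Ca_\ell(1+\ell')2^{\ell s}D(D+h).
$$

By (A2), $V/M\le\rho\tau$. Together with (A4), this gives

$$
\sum_\xi\nu_\xi\le h^2+m\kappa_\ell^2\rho\tau\le C2^{\ell'}(D+h)^2\big\{1+2^{\ell(d-2s)}\tau/\Delta\big\}.
$$

Use $\sum|\beta_\xi|\le(Q_\lambda\sum\nu_\xi)^{1/2}$, and sum over $\alpha$ and $\ell'$. The last term of (A10) is then at most $CD^{1/2}(D+h)^{3/2}\,\Sigma$, where

$$
\Sigma=\sum_{\ell\le\ell_*}\sqrt{a_\ell}\,\Big\{2^{-\ell s/2}+2^{\ell(d-3s)/2}\sqrt{\tau/\Delta}\Big\}.
$$

We claim that $\Sigma\le C$. The first terms have a bounded sum because $a_\ell\le1+\ell$. For the second terms, there are three cases.

- If $s>d/3$, the same argument applies, since $\tau\le\Delta$.
- If $s<d/3$, then (4) gives $\tau/\Delta\le\Delta^{(d-3s)/(2s)}\le C2^{-\ell_*(d-3s)}$. Hence $a_\ell\le1+\ell_*\tau/\Delta\le C$, and the geometric sum is bounded.
- If $s=d/3$, then $\ell_*\le C\log(e+1/\tau)$, so (4) gives $\tau/\Delta\le C(1+\ell_*)^{-2}$. Again $a_\ell\le C$, and each of the $1+\ell_*$ terms is at most $C/(1+\ell_*)$.

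Young's inequality now gives

$$
CDh+CD^{1/2}(D+h)^{3/2}\le\frac{h^2}{16L^2}+C'D^2,
$$

which proves (A9).

*Comparison of risks.* Put $c=1/(2L^2)$, so that $w(z)v(t)-c\ge c$. Then

$$
\begin{aligned}
R_{w,v}(q)-R_{w,v}(g)&=c\{\|f-q\|^2-\|f-g\|^2\}+2\int\!\!\int_q^g(f-t)\{w(z)v(t)-c\}\,dt\,dP\\
&\le c\,\Phi(q)+2\Gamma_{w,v}-2c\,\Gamma_{1,1}-ch^2.
\end{aligned}
$$

Here we wrote $f-t=(f-q)-(t-q)$ and used $2\int_q^g(t-q)\,dt=(g-q)^2$. Apply (A9) to $(w,v)$ and to $(1,1)$. The two $\Gamma$ terms total at most $ch^2+CD^2$, and (A8) follows. ∎

### A.4. Completion of the Proof

*Part (a).* Integrating (A3) over $x$ shows that the expected increase of $\Phi$ in round $r$ is at most $\varepsilon_re^{-2rJ}$. Since $J\ge17$,

$$
\sum_r\varepsilon_re^{-2rJ}\le\frac{\varepsilon}{100}\le\frac{\varepsilon\log K}{19}.
$$

Adding the bound of Lemma A1 gives $E\Phi(\hat f)\le4\varepsilon\log K$.

*Part (b).* Since $\mathcal E_{s,L}(\hat f)\le L^2$, we may assume $\Delta\le1$. Let $\hat r$ be the final round, so that $\hat f=q_{\hat r}$. Apply Lemma A1 with $x=J(1+\log u)$. In every round, apply (A3) with $x=J\log u$, and Lemma A4. The total failure probability is at most

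$$
2(eu)^{-J}+3u^{-J}\sum_{r\ge1}e^{-rJ}\le6(eu)^{-J}.
$$

Outside the failure event, the following hold.

1. $\Phi(q_1)\le Cu\Delta$.
2. Each round $r<\hat r$ lowers $\Phi$ by at least $(r^3-800ur^2)\Delta$.
3. Either $M_{\hat r}=0$, or (A7) holds in round $\hat r$.

The first two statements give

$$
\Phi(\hat f)\le\{Cu\hat r^3-(\hat r-1)^4/4\}\Delta.
$$

If $M_{\hat r}\ge1$, Lemma A5 gives (A8) with $\rho=C_0u^4\hat r^3$. If $M_{\hat r}=0$, then $\hat r^3\Delta\ge1/100$. In that case (A8) also holds, because its left side is at most $L^2$ and $\Phi\ge-1$. In both cases,

$$
\mathcal E_{s,L}(\hat f)\le\Delta\,\sup_{r\ge1}\Big\{Cu^4r^3-\frac{(r-1)^4}{8L^2}\Big\}\le C'u^{16}\Delta.
$$

This is the tail bound. Since $J>16$, integrating it gives the bound in expectation. ∎

## Appendix B. Proof of Theorem 2

Constants here may depend on all the fixed parameters of Theorem 2. We may assume that $\tilde f$ takes values in $[0,1]$, since truncation does not increase any $R_{w,1}$.

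Let $\pi_t$ be the density of the rescaled Tweedie response with mean $t$. These densities form a natural exponential family. Its natural parameter is smooth in $t$ and lies in the open natural parameter space $(-\infty,0)$. Hence

$$
\mathrm{KL}(\pi_t,\pi_{t'})\le C(t-t')^2\quad\text{for }t,t'\in[1/4,3/4].
$$

For the same reason, there is a fixed $a_0\in(0,1/4]$ such that $\chi=\max_\pm\int\pi_{1/2\pm a_0}^2/\pi_{1/2}$ is finite.

### B.1. The Terms in $K$ and $\delta$

These arguments are standard (cf. Tsybakov 2003). In both, $f$ is one of the candidates and $w=1$. Candidates are repeated if necessary to make up $K$.

First take $f=1/2\pm a$. By the Bretagnolle–Huber inequality, for one of the signs,

$$
\Pr(\|f-\tilde f\|^2\ge a^2)\ge\tfrac14e^{-Cna^2}.
$$

With $a^2=c\min\{1,\log(1/\delta)/n\}$ and $c$ small, this probability is at least $\delta^{1/3}/4\ge\delta$.

Next suppose $m=\lfloor\log_2K\rfloor\ge24$. Let $P$ be uniform on $m$ points. Take all functions $1/2+a\omega$, $\omega\in\{-1,1\}^m$, as candidates, and draw $f$ uniformly among them. If $\|f-\tilde f\|^2<a^2/4$, the sign of $\tilde f-1/2$ differs from $\omega$ at fewer than $m/4$ points.

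If the data were instead drawn with mean $1/2$, independently of $\omega$, Hoeffding's inequality would bound the probability of this sign event by $e^{-m/8}$. By Fano's inequality, its actual probability is at most $8(Cna^2+\log2)/m$. This is at most $1/2$ for $a^2=c\min\{1,m/n\}$ with $c$ small.

When $m<24$, the first construction covers the $\log K$ term. The two constructions prove part (b), and also the bound $c\min\{1,\log K/n\}$ in part (a).

### B.2. The Term $n^{-2s/(d-s)}$

Let $s<d/3$. By B.1, we may assume that $n$ is large. We hide informative rare cells among uninformative frequent ones. This device comes from lower bounds for closeness testing (Chan et al. 2014; Diakonikolas and Kane 2016).

*The prior.* For a small constant $c_1$ and a large constant $A$, put

$$
N=\lceil(An)^{1/(d-s)}\rceil,\qquad m=N^d,\qquad\gamma=c_1N^{-s},\qquad\eta=2n/m.
$$

Since $\eta\le2\gamma/(Ac_1)$, we can choose $A$ after $c_1$ so that

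$$
\eta\le1/2,\qquad e^{1+\chi}\eta^2\le\gamma^2/16. \tag{B1}
$$

Let $z_1,\dots,z_m$ be the centers of the grid cubes of side $1/N$. Independently for each $j$, draw

$$
(\lambda_j,\omega_j)=\begin{cases}(1,0)&\text{with probability }\eta,\\(\eta,1)\text{ or }(\eta,-1)&\text{with probability }(1-\eta)/2\text{ each}.\end{cases}
$$

Put $\Lambda=\sum_j\lambda_j$, so that $\Lambda\ge2n$ and $E\Lambda\le4n$. Define the model by $P\{z_j\}=\lambda_j/\Lambda$ and $f(z_j)=1/2+a_0\omega_j$.

Fix a smooth function $\varphi$ with values in $[0,1]$, compact support in $(-1/2,1/2)^d$, and $\varphi(0)=1$. For $\zeta=\pm1$, set

$$
g_\zeta=\frac12+\zeta h,\qquad h=\frac{a_0\gamma}4,\qquad w_\zeta(z)=1+\zeta\gamma\sum_j\omega_j\varphi(N(z-z_j)).
$$

The derivatives of $w_\zeta-1$ of order $i\le\underline s+1$ are bounded by $Cc_1N^{i-s}$. Considering distances below and above $1/N$ separately shows that $(w_\zeta,1)$ is admissible for small $c_1$. The candidates do not depend on the prior draw.

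*The risk of the candidates.* We have

$$
\frac12\sum_\zeta(1+\zeta\gamma\omega_j)(a_0\omega_j-\zeta h)^2=a_0^2\omega_j^2+h^2-2a_0\gamma h\,\omega_j^2.
$$

Since $E\lambda_j\le2\eta$ and $E\lambda_j\omega_j^2=\eta(1-\eta)\ge\eta/2$,

$$
E\Big[\frac\Lambda2\sum_\zeta R_{w_\zeta,1}(g_\zeta)\Big]\le m\eta a_0^2\Big(1-\eta-\frac{\gamma^2}8\Big). \tag{B2}
$$

*The risk of the rule.* Since $w_++w_-=2$, the average of the two risks of $\tilde f$ is $\|f-\tilde f\|^2$.

Given the model, observe an independent Poisson$(\Lambda)$ number of i.i.d. pairs. Let $f^\circ$ be $\tilde f$ applied to the first $n$ pairs if there are that many, and let $f^\circ=1/2$ otherwise. The second case has conditional probability at most $e^{-n/4}$. Therefore

$$
E[\Lambda\|f-\tilde f\|^2]\ge E[\Lambda\|f-f^\circ\|^2]-4ne^{-n/4}. \tag{B3}
$$

Let $D_j$ consist of the number of observations at $z_j$ and their responses. The triples $(\lambda_j,\omega_j,D_j)$ are independent, and the order of the observations carries no further information. Minimizing a quadratic conditionally on the data gives

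$$
E\big[\lambda_j\{f(z_j)-f^\circ(z_j)\}^2\big]\ge a_0^2\Big\{\eta(1-\eta)-E\frac{E(\lambda_j\omega_j\mid D_j)^2}{E(\lambda_j\mid D_j)}\Big\}. \tag{B4}
$$

Suppose that the cell has $i$ observations. The density of $D_j$ multiplied by $E(\lambda_j\omega_j\mid D_j)$ equals

$$
\frac{(1-\eta)e^{-\eta}\eta^{i+1}}{2\,i!}\big(\pi_{1/2+a_0}^{\otimes i}-\pi_{1/2-a_0}^{\otimes i}\big),
$$

which vanishes for $i=0$. The density multiplied by $E(\lambda_j\mid D_j)$ is at least $\eta e^{-1}\pi_{1/2}^{\otimes i}/i!$, the contribution of $\lambda_j=1$. Hence

$$
E\frac{E(\lambda_j\omega_j\mid D_j)^2}{E(\lambda_j\mid D_j)}\le e\sum_{i\ge1}\frac{\eta^{2i+1}\chi^i}{i!}\le e^{1+\chi}\eta^3\le\frac{\eta\gamma^2}{16},
$$

where the last step is (B1).

Sum (B4) over $j$, and combine it with (B2), (B3), and $m\eta=2n$. For large $n$,

$$
E\Big[\frac\Lambda2\sum_\zeta\{R_{w_\zeta,1}(\tilde f)-R_{w_\zeta,1}(g_\zeta)\}\Big]\ge\frac{na_0^2\gamma^2}8-4ne^{-n/4}\ge\frac{na_0^2\gamma^2}{16}.
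$$

Since $E\Lambda\le4n$, some realization of the prior and some $\zeta$ have expected excess risk at least $a_0^2\gamma^2/64\ge cn^{-2s/(d-s)}$. Taking the larger of this bound and the one in B.1 proves part (a). ∎
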